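# Prime Factors of the Structured Controllability Determinant and the Sparsest Perturbations That Destroy Single-Input Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structurally controllable single-input system with independent entries is uncontrollable exactly where the polynomial $D=\det[b,Ab,\dots,A^{n-1}b]$ vanishes. This paper determines the irreducible factorization of $D$ over $\mathbb C$ for every such zero pattern. The factors come from Dulmage–Mendelsohn blocks and from certain sets of states that can be entered through only one vertex. Their variables and multiplicities are read from the system graph in polynomial time, and four graph conditions characterize when $D$ is irreducible. The factorization yields a two-entry principle: if complex perturbations with a prescribed pattern can give a generic realization a nonzero uncontrollable mode, then perturbing at most two of the permitted entries can do so. Destroying controllability through the zero mode may require $n$ entries. Even so, a smallest or cheapest destructive set of entries can be found in polynomial time.

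## I. Introduction

The weights of a network are seldom known exactly, and faults or attacks may change them. It is therefore useful to know how controllability can be lost while the wiring stays fixed. Lin's theorem [1] decides whether the uncontrollable weights form a set of measure zero. The criterion of Mayeda and Yamada [2] decides whether that set misses all choices of nonzero weights. Neither result describes the set itself.

Zhang and Xia [3] introduced perturbation-tolerant structural controllability (PTSC), in which some entries are generic and others may be perturbed arbitrarily; see also [4]. For one input, PTSC holds exactly when no perturbed entry occurs in the controllability determinant $D$. To show this, they write $D$ as a product of a nominal, a perturbed and a mixed factor. Their polynomial-time test then examines one entry at a time, without identifying the factors. They also caution that this reduction does not mean that one perturbed entry suffices to destroy controllability.

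This raises two questions. What are the factors of $D$? How many entries actually have to be perturbed? Problems close to the second question are hard. Both minimum-cost link deletion [5] and the feasibility of affinely structured destructive perturbations [6] are NP-hard for general systems.

The model for the first question is Frobenius' theorem that the prime factors of a sparse generic determinant are the determinants of its indecomposable blocks [7]. Related irreducibility results for characteristic polynomials and square pencils are given in [7], [8]. Ferrante and Wimmer [9] factor $D$ when $A$ is a fixed cyclic matrix and $b$ is a full vector of variables. Giusti and Merle [10] and Boocher [11] study the ideal of maximal minors of a sparse generic matrix. That corresponds to testing one fixed mode, whereas $D$ accounts for all modes together. To our knowledge, neither question has been treated for arbitrary patterns.

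The contributions of this paper, all for structurally controllable single-input systems, are as follows.

1) We factor $D$ completely, with multiplicities (Theorem 1), and characterize its irreducibility (Corollary 1). The tests in [3], [4] decide whether an entry occurs in $D$. Theorem 1 identifies every prime factor in which it occurs.

2) For complex perturbations of generic realizations, we prove that two entries suffice whenever a nonzero uncontrollable mode can be created. We also show that every minimal destructive pattern with three or more entries comes from one alternating cycle (Theorem 2).

3) We deduce a polynomial-time algorithm for a minimum-cost destructive subset of any perturbation pattern (Corollary 2).

Section II formulates the problems and Section III gives preliminaries. Section IV establishes the factorization, and Section V applies it to sparse perturbations. Section VI concludes. The analysis of nonzero modes is in the Appendix.

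*Notations:* $M[I,J]$ is the submatrix with rows $I$ and columns $J$. We write $f\sim g$ if $f$ is a nonzero constant multiple of $g$. A property holds at a *generic point* of an irreducible complex variety if it holds on a nonempty Zariski-open subset.

## II. Problem Formulation

### A. Structured Systems

Consider $\dot x=Ax+bu$ with state set $X=\{1,\dots,n\}$ and input vertex $0$. Put
$$H=[b,A],\qquad H_\lambda=[b,A-\lambda I],$$
with columns numbered $0,\dots,n$. Each entry of $H$ is either zero or an independent variable $a_{ij}$. In the second case the system graph $G=(X\cup\{0\},E)$ has the edge $(j,i)$, with tail $j$, head $i$ and weight $a_{ij}$.

Let $r=|E|$. A realization is a point $a\in\mathbb C^r$. Its *uncontrollable modes* are the numbers $\lambda$ with $\operatorname{rank}H_\lambda<n$. Such a mode exists exactly when
$$D_G(a)=\det[b,Ab,\dots,A^{n-1}b]$$
vanishes. Throughout, $G$ is structurally controllable, that is, $D=D_G\neq0$. By [1], this means that every state is reachable from $0$ and that $H$ has generic rank $n$.

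### B. Factors and Destructive Patterns

Our first problem is to factor $D$ using only $G$.

**Example 1.** (a) Let $E=\{(0,1),(1,2),(2,3),(3,3),(0,4),(1,4),(2,4),(4,4)\}$, which is the second perturbed system of [3, Example 1]. Then
$$D\sim a_{10}^3a_{21}^2a_{32}\,(a_{44}-a_{33})\,(a_{44}^2a_{40}+a_{44}a_{41}a_{10}+a_{42}a_{21}a_{10}).$$

(b) For the cycle $1\to2\to3\to4\to1$ with input edges $(0,1)$ and $(0,3)$,
$$D\sim a_{21}a_{43}\,(a_{10}^2a_{21}a_{32}-a_{30}^2a_{43}a_{14})^2.$$

(c) For $E=\{(0,1),(0,2),(1,3),(2,3),(3,1),(3,2),(3,3)\}$,
$$D\sim(a_{10}a_{23}-a_{20}a_{13})\,(a_{31}a_{10}+a_{32}a_{20})^2.$$

A *perturbation pattern* is a set $F\subseteq(X\cup\{0\})\times X$ of edges, present in $G$ or not, to whose weights arbitrary complex numbers may be added. Let $G+F$ be the graph with edge set $E\cup F$. We call $F$ *destructive* if, for almost all realizations of $G$, some such perturbation destroys controllability. This is the failure of PTSC.

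A nonconstant complex polynomial has a zero. Hence, as observed in [3],
$$F\text{ is destructive}\iff D_{G+F}\text{ contains the weight of an edge of }F.\tag{1}$$

Our second problem is to find a smallest destructive subset of $F$. For almost all realizations, its size is the least number of permitted entries that must be changed to destroy controllability.

## III. Preliminaries and Terminologies

### A. Graph Theory

Walks may repeat vertices, and paths may not. A strong component is *cyclic* if it contains a cycle, with self-loops counted as cycles.

A vertex $z$ *dominates* $w$ if every path from $0$ to $w$ contains $z$. In particular, $w$ dominates itself. The dominators of a vertex are linearly ordered by domination, starting with $0$. The words "first" and "last" refer to this order.

The *period* of an edge set is the greatest common divisor $g$ of the signed lengths of its closed undirected walks, where forward edges count $+1$ and backward edges count $-1$. For $\omega\ne0$, we have $\omega^g=1$ if and only if there are nonzero numbers $\rho_i$ with $\rho_i=\omega\rho_j$ on every edge $(j,i)$ of the set.

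### B. DM-Decomposition

A nonzero square matrix is *DM-irreducible* if every nonempty proper set of $k$ columns has nonzero entries in more than $k$ rows. Every nonzero entry then lies in a perfect matching. If these entries are independent variables, the determinant is irreducible by Frobenius' theorem [7, Sec. 2.2].

We use the Dulmage–Mendelsohn (DM) decomposition [7] of $H$ in the following form. There is a largest set $I^\ast\subseteq X$ whose set $J^\ast$ of in-neighbours satisfies $|J^\ast|=|I^\ast|$. The matrix $H[I^\ast,J^\ast]$ can be permuted to block triangular form with DM-irreducible diagonal blocks, called the *square blocks* of $G$. The submatrix on the remaining rows and columns has one extra column. Deleting any one of its columns leaves a generically nonsingular matrix.

The next lemma is of a known type [3], [7], [8]. We prove the form that we need.

**Lemma 1.** Let $M\neq[-\lambda]$ be a DM-irreducible submatrix of $H_\lambda$. Write $\det M=\lambda^k\chi_M$ with $\lambda\nmid\chi_M$. Then $\chi_M$ is irreducible in $\mathbb C[a,\lambda]$. If $\chi_M$ is free of $\lambda$, then $M$ has no entry $a_{ii}-\lambda$, and there are numbers $\alpha_i,\beta_j$ with $\alpha_i-\beta_j=\deg_\lambda M_{ij}$ for all nonzero entries.

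*Proof:* A term in the expansion of $\det M$ is determined by its weights, so no terms cancel. Thus $\det M|_{\lambda=1}$ is nonconstant. It has degree at most one in each weight, so it is squarefree.

Let $M'$ have the pattern of $M$ with independent entries, and let $t$ columns of $M$ contain an entry equal to $-\lambda$. Rescaling these columns identifies $\{\det M|_{\lambda=1}=0\}\times(\mathbb C^\ast)^t$ with an open subset of the irreducible variety $\{\det M'=0\}$. Hence $\det M|_{\lambda=1}$ is irreducible, and so is its homogenization $\chi_M$.

If $\chi_M$ is free of $\lambda$, all terms have the same degree in $\lambda$. This excludes entries $a_{ii}-\lambda$. It also makes every perfect matching optimal for the costs $\deg_\lambda M_{ij}$. Complementary slackness for the assignment problem gives $\alpha$ and $\beta$. ∎

For a cyclic, strongly connected set $K\subseteq X$, let $\chi_K=\chi_M$ with $M=H_\lambda[K,K]$. Its leading coefficient in $\lambda$ is $\pm1$. Its degree $\nu(K)$ in $\lambda$ is the largest number of vertices covered by disjoint cycles of $G[K]$.

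### C. Funnels and Gates

**Definition 1 (Funnel).** A nonempty set $S\subseteq X$ is a *funnel* if every vertex of $S$ has an edge into $S$, and exactly one vertex $v\notin S$ has edges into $S$. We call $v$ its *root*. Its *sinks* are the strong components of $G[S]$ that no edge of $G[S]$ leaves. They are cyclic.

A path from $0$ to a vertex of $S$ passes through $v$ and then stays in $S$. For $z\in S$, define
$$W_S(z)=\{w\in S: z\text{ does not dominate }w\}.$$
Let $T_S(z)$ be the set of edges from $\{v\}\cup W_S(z)$ into $S$. These edges have heads in $W_S(z)\cup\{z\}$, and every vertex of that set is reachable from $v$ along them.

**Definition 2 (Gate).** A vertex $z\in S$ is a *gate* if no other vertex of $S$ dominates it and every vertex of $W_S(z)$ reaches it in $G[S]$. It is a *delay gate* if, in addition, all walks from $v$ to $z$ in $T_S(z)$ have the same length.

**Definition 3 (Critical funnel).** A funnel is *critical* if it has exactly one sink, or exactly two sinks and no gate.

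Every funnel consists of the vertices that reach its sinks in $G-v$. In particular, the funnels with one sink are the sets
$$S(v,K)=\{w: w\text{ reaches }K\text{ in }G-v\},$$
where $K$ is a cyclic strong component of $G-v$ dominated by $v$.

**Lemma 2.** Let $S$ be a funnel with root $v$.

1) If $S$ has one sink, it has a gate. If it has two sinks, it has a gate exactly when some vertex of $S$ dominates both sinks.

2) Let $z$ be a delay gate with common length $\ell$. Then $T_S(z)$ is acyclic, and every walk of length $\ell$ that starts at $v$ and continues in $S$ is a path to $z$. No other vertex is a delay gate.

*Proof:* 1) With one sink, fix a vertex $k$ in it and let $z$ be the first dominator of $k$ in $S$. Every $w\in W_S(z)$ reaches $k$ in $G[S]$, and must pass through $z$ to do so. Thus $z$ is a gate. With two sinks, the same argument applies to their first common dominator in $S$, if there is one.

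Conversely, let $z$ be a gate and let the sinks be $K$ and $L$, with $z\notin L$. No vertex of $L$ reaches $z$ in $G[S]$, so $z$ dominates $L$. Then $z$ reaches $L$ in $G[S]$, so $z\notin K$. Hence $z$ dominates $K$ as well.

2) A cycle in $T_S(z)$ would give walks of different lengths. A walk from $v$ in $S$ that avoids $z$ can be extended to $z$ within $T_S(z)$. So a walk of length $\ell$ visits $z$, and does so first at step $\ell$. If $z'$ is a delay gate with length $\ell'\ge\ell$, then every path from $v$ to $z'$ contains $z$, and therefore $z'=z$. ∎

## IV. Complete Factorization

### A. Mode-Counting Principle

We first show that the multiplicity of a factor can be found by counting uncontrollable modes.

**Lemma 3.** Let $(A,b)$ be a controllable numerical pair. Let $e\in\mathbb C^n$, and let $c=[c_0,c_x]$ be a nonzero row of length $n+1$. Put
$$[b_s,A_s]=[b,A]+s\,ec,\qquad \varphi(\lambda)=\det\begin{bmatrix}b&A-\lambda I\\ c_0&c_x\end{bmatrix}.$$
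Then $\varphi\ne0$, and there are numbers $p_\mu$, indexed by the distinct roots of $\varphi$, such that
$$D(A_s,b_s)=D(A,b)\prod_\mu(1+sp_\mu)^{\operatorname{ord}_\mu\varphi}.$$
The uncontrollable modes of $(A_s,b_s)$ are the roots $\mu$ with $1+sp_\mu=0$.

*Proof:* Suppose $c_0\ne0$. State feedback preserves $D$ and the uncontrollable modes. We may therefore replace $A_s$ by
$$A'=A_s-b_sc_x/c_0=A-bc_x/c_0,$$
and $\varphi\sim\det(A'-\lambda I)$. Since $b$ is cyclic for $A'$, we have $c_0e=p(A')b$ for a polynomial $p$. Then $b_s=(I+sp(A'))b$, which gives the formula with $p_\mu=p(\mu)$. A left eigenvector $q$ of $A'$ for $\mu$ satisfies $q^{\mathsf T}b\ne0$ and $q^{\mathsf T}b_s=(1+sp_\mu)q^{\mathsf T}b$. This identifies the modes.

Suppose $c_0=0$. Change coordinates so that $b$ is the first unit vector. Deleting the first row and the input column of $[b,A_s-\lambda I]$ gives a family of the same form with $n-1$ states and with $c_x$ in place of $c$. The controllability determinant, the uncontrollable modes and $\varphi$ are unchanged, up to sign. Induction on $n$, starting from the trivial case $n=0$, completes the proof. ∎

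For a vertex $j$, define $m_j$ to be $n$ minus the largest number of states covered by a path from $0$ to $j$ together with cycles, all vertex-disjoint. For $j=0$ the path is trivial.

**Proposition 1 (Mode counting).** Let $P$ be an irreducible factor of $D$ that contains $a_{ij}$. Its multiplicity is the number of distinct nonzero uncontrollable modes at a generic point of $\{P=0\}$, increased by $m_j$ if $0$ is an uncontrollable mode there.

*Proof:* Let $\varphi_j$ be the determinant of $H_\lambda$ with column $j$ deleted, as in [3]. Its terms correspond to the families in the definition of $m_j$. Hence $\varphi_j=\lambda^{m_j}\psi$ with $\lambda\nmid\psi$. The polynomial $\psi$ is homogeneous and has degree at most one in each weight, so it is squarefree.

For generic weights, therefore, $0$ has order $m_j$ as a root of $\varphi_j$ and all other roots are simple. This condition does not involve $a_{ij}$, so it also holds at a generic point of $\{P=0\}$.

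At such a point $\partial P/\partial a_{ij}\ne0$, and the other prime factors of $D$ do not vanish. The multiplicity of $P$ is thus the order of $D$ along the line on which only $a_{ij}$ varies. Apply Lemma 3 from a controllable point of this line, with $\varphi=\pm\varphi_j$. ∎

### B. Factors for the Zero Mode

**Proposition 2.** Let $P$ be irreducible. Then $0$ is an uncontrollable mode at a generic point of $\{P=0\}$ if and only if $P\sim\det B$ for a square block $B$.

*Proof:* The condition says that $P$ divides every maximal minor of $H$. A minor that omits a column of $J^\ast$ is zero. A minor that omits $j\notin J^\ast$ equals $\prod_B\det B$ times a nonzero polynomial in the weights of the columns outside $J^\ast\cup\{j\}$. No variable occurs in all these polynomials, so they have no common factor. ∎

### C. Factors for Nonzero Modes

To a critical funnel $S$ with root $v$, assign an edge set $E_S$ and an integer $d_S\geq1$ as follows.

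| Type of $S$ | $E_S$ | $d_S$ |
|---|---|---|
| One sink $K$, delay gate $z$ | $T_S(z)$ | $\nu(K)$ |
| One sink $K$, no delay gate | $T_S(z)$ and the edges inside $K$, for any gate $z$ | period of $E_S$ |
| Two sinks $K,L$ | the edges inside $K$ and those inside $L$ | period of $E_S$ |

Funnels of the first type are called *delay funnels*. Lemma 6 shows that the choice of gate in the second row does not matter.

We also assign a polynomial $R_S$. With two sinks, let $R_S=\operatorname{Res}_\lambda(\chi_K,\chi_L)$. With one sink, choose $k\in K$ and form
$$\operatorname{Res}_\lambda\big(\chi_K,\ \det H_\lambda[S,(S\cup\{v\})\setminus\{k\}]\big).\tag{2}$$
Then $R_S$ is obtained from (2) by removing every irreducible factor that contains no weight of an edge leaving $v$.

**Proposition 3.** Each critical funnel $S$ has an irreducible polynomial $P_S$ dividing $D$, with the following properties.

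1) The variables of $P_S$ are exactly the weights of $E_S$, and $R_S\sim P_S^{d_S}$. For a delay funnel with delay gate $z$, $P_S$ is the sum of the weight products of the paths from $v$ to $z$.

2) For irreducible $P$, a generic point of $\{P=0\}$ has exactly $\sum_{S:P_S\sim P}d_S$ distinct nonzero uncontrollable modes.

3) Every realization with a nonzero uncontrollable mode is a zero of some $P_S$.

4) The polynomials $P_S$ and $\det B$ are pairwise nonproportional, with two exceptions. Delay funnels with the same root and delay gate have the same $P_S$. A delay funnel with $|E_S|=1$ may have the same polynomial as a $1\times1$ square block.

The proof is in the Appendix.

### D. The Factorization Theorem

**Theorem 1.** For every structurally controllable single-input pattern,
$$D\ \sim\ \prod_{B\text{ square block}}(\det B)^{m_B}\prod_{S\text{ critical funnel}}P_S^{\,d_S},\tag{3}$$
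where $m_B=m_j$ for any column $j$ of $B$. All the polynomials $\det B$ and $P_S$ are irreducible over $\mathbb C$, and they coincide only as described in Proposition 3.

*Proof:* Every zero of $D$ has an uncontrollable mode. By Propositions 2 and 3, the prime factors of $D$ are therefore exactly those listed. Proposition 1 gives their multiplicities. It applies to every weight of $B$, so $m_j$ does not depend on the chosen column. ∎

The factors may have exponentially many terms, but their combinatorial data can be computed in polynomial time. There are $O(n^3)$ candidates $(v,K)$ and $(v,K,L)$ for critical funnels. Gates and periods are found by graph searches, and $m_j$ and $\nu(K)$ by weighted bipartite matching.

**Example 2 (Example 1 continued).** In (a), the square blocks $a_{10}$ and $a_{21}$ have exponents $2$ and $1$. The delay funnels $\{1,2,3\}$, $\{2,3\}$ and $\{3\}$ contribute $a_{10}$, $a_{21}$ and $a_{32}$. The two-sink funnel $X$ contributes $a_{44}-a_{33}$, and $\{1,2,4\}$ contributes the cubic factor.

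In (b), the only funnel is $X$, and the square reflects its period $2$. In (c), $X$ has the delay gate $3$ and $\nu(X)=2$. This explains both the square and the absence of $a_{33}$.

Theorem 1 gives an analogue of Frobenius' criterion.

**Corollary 1.** For $n\ge2$, $D$ is irreducible if and only if all of the following hold:

1) $G[X]$ is strongly connected;
2) every nonempty $I\subseteq X$ has more than $|I|$ in-neighbours;
3) no state dominates another state;
4) $E$ has period $1$.

*Proof:* Assume 1)–3). By 2) there is no square block, and by 1) and 3) the only funnel is $X$. Suppose it has a delay gate $z$ with length $\ell$. By 3), $\ell\ge2$, and at least two vertices are ends of walks of length $\ell-1$ from $0$. Their only out-neighbour is $z$, so $X\setminus\{z\}$ has at most $n-1$ in-neighbours. This contradicts 2). Hence $E_X=E$ and $D\sim P_X^g$, where $g$ is the period of $E$.

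It remains to derive 1)–3) from irreducibility. Since $\deg D=n(n+1)/2>n$, there is no square block, which gives 2). Thus every state has an outgoing edge and at least two in-neighbours. All source and sink components of $G[X]$ are therefore cyclic. Each cyclic component $K$ contributes a factor through $S(0,K)$, so there is only one, and 1) follows.

Finally, suppose a state $v$ dominates other states. Each of them has an in-neighbour among them, so they contain a cycle. This gives a second critical funnel, with root $v$, which is impossible. ∎

## V. Implications for Sparse Perturbations

We say that $F$ *creates a nonzero mode* if, for almost all realizations of $G$, some perturbation with pattern $F$ produces a nonzero uncontrollable mode. Proposition 3 gives
$$F\text{ creates a nonzero mode}\iff F\cap E_S\neq\emptyset\text{ for a critical funnel }S\text{ of }G+F.\tag{4}$$
Indeed, if $F$ meets $E_S$, the generic points of $\{P_S=0\}$ realize almost all values of the weights outside $F$. Otherwise, no perturbation of a controllable realization changes the nonzero value of any $P_S$, and part 3) applies.

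The following lemma shows that edges outside all the sets $E_S$ have a common explanation.

**Lemma 4.** Suppose every state of $G$ has an outgoing edge, so that $X$ is a funnel with root $0$. If an edge $f=(j,i)$ of $G$ lies in no $E_S$, then $X$ has a delay gate that dominates $j$.

*Proof:* We first show that $f$ lies on a cycle. Suppose not, so that $i$ does not reach $j$. Choose a cyclic strong component $K$ reachable from $i$, and a vertex $k\in K$. Let $v$ be the last common dominator of $j$ and $k$. Since $i$ does not reach $v$, we have $v\notin K$ and $i\in S=S(v,K)$.

Some gate $z$ of $S$ has $T_S(z)\subseteq E_S$. Since $f\notin T_S(z)$, the gate $z$ dominates $j$. Then $k$ does not reach $z$, so $k\notin W_S(z)$. Thus $z$ is a common dominator of $j$ and $k$ later than $v$, a contradiction.

Now let $K$ be the strong component containing $f$, and put $S=S(0,K)$. Since $f\notin E_S$, the funnel $S$ has a delay gate $z$, and $z$ dominates $j$. It suffices to show that no edge goes from $\{0\}\cup W_S(z)$ to a vertex $y\notin S$. In that case $W_X(z)=W_S(z)$ and $T_X(z)=T_S(z)$, so $z$ is a delay gate of $X$.

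Suppose there is such a vertex $y$. It reaches a sink $L$ of $X$, and $L$ does not reach $K$. There are two cases.

*Case 1: $K$ does not reach $L$.* Let $v$ be the last common dominator of $K\cup L$. The vertices that reach $K\cup L$ in $G-v$ form a funnel with sinks $K$ and $L$. It is critical by Lemma 2, and its assigned edge set contains $f$. This is a contradiction.

*Case 2: $K$ reaches $L$.* Then $S'=S(0,L)$ contains $S\cup\{y\}$. Since $f\notin E_{S'}$, some gate $z'$ of $S'$ dominates $j$. In particular, $z'\in S$. Both $z$ and $z'$ dominate $j$, so one dominates the other. As both are gates, $z=z'$. Now $y\in W_{S'}(z)$, so $y$ reaches $z$ and hence $K$. This contradicts $y\notin S$. ∎

To treat the zero mode, fix a bijection $\sigma:J^\ast\to I^\ast$ with $(j,\sigma(j))\in E$. Define the *alternating digraph* $\mathcal A$ on $I^\ast$ as follows. Each edge $(j,i)\in E\cup F$ with $j\in J^\ast$ and $i\in I^\ast\setminus\{\sigma(j)\}$ gives an arc $\sigma(j)\to i$. The edge and its arc are *new* if $(j,i)\notin E$.

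**Theorem 2.** Let $G$ be a structurally controllable single-input pattern, and let $F$ be a pattern of complex perturbations.

1) *(Two-entry principle.)* If $F$ creates a nonzero mode, then so does a subset of $F$ with at most two edges.

2) Every minimal destructive subset of $F$ with three or more edges is the set of new edges of a cycle of $\mathcal A$. Conversely, the new edges of any cycle of $\mathcal A$, if there are any, form a destructive set.

*Proof:* 1) By (4), $F$ meets $E_S$ for a critical funnel $S$ of $G+F$, with root $v$. Keep only the vertices $S\cup\{v\}$ and the edges with heads in $S$, and regard $v$ as the input. For every $F'\subseteq F$, this restriction of $G+F'$ is structurally controllable, because the rows $S$ of $H_\lambda$ vanish outside the columns $S\cup\{v\}$. Its critical funnels are critical funnels of $G+F'$ with the same assigned edge sets. We may therefore assume $S=X$.

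Since $H$ has generic rank $n$, at most one state has no outgoing edge in $G$. If there is one, let $F_0$ consist of one edge of $F$ leaving it. Such an edge exists because $X$ is a funnel of $G+F$. Otherwise let $F_0=\emptyset$. Put $G_1=G+F_0$.

Suppose no subset with at most two edges creates a nonzero mode. For each $f\in F$, (4) and Lemma 4 give a delay gate $z$ of $X$ in $G_1+f$ that dominates the tail of $f$.

Adding or removing edges of $F$ whose tails are dominated by $z$ changes neither $W_X(z)$ nor $T_X(z)$, and keeps $z$ a delay gate. Thus $z$ is a delay gate of $X$ in $G_1$. By Lemma 2, it is the same vertex for all $f$.

It follows that $z$ is a delay gate of $X$ in $G+F$, with $T_X(z)\cap F=\emptyset$. A critical funnel with a gate has one sink, so $E_X=T_X(z)$. This contradicts $F\cap E_X\neq\emptyset$.

2) We prove the converse statement first. Let $F'\ne\emptyset$ be the set of new edges of a cycle. In $G+F'$, the rows $I^\ast$ still vanish outside the columns $J^\ast$. So every prime factor of $\det H[I^\ast,J^\ast]$ divides $D_{G+F'}$. Exchanging the matching $\sigma$ along the cycle gives a term of this determinant that contains the weights of $F'$. By (1), $F'$ is destructive.

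Now let $F'$ be minimal destructive with $|F'|\ge3$. Then $F'\cap E=\emptyset$. Otherwise $F'\setminus E$ is not destructive, so $D_{G+F'}=D_G$, and (1) makes a single edge of $F'\cap E$ destructive.

By part 1), $F'$ creates no nonzero mode. By (1), (3) and (4), some $f\in F'$ lies in a square block $B$ of $G+F'$. Let $I'$ and $J'$ be the rows and columns of all square blocks of $G+F'$. In $G$, the set $I'$ has at least $|I'|$ in-neighbours, all in $J'$. Hence $I'\subseteq I^\ast$ and $\sigma(J')=I'$.

The matching $\sigma$ thus restricts to a perfect matching of $B$. Since $B$ is DM-irreducible, its arcs form a strongly connected digraph. So the arc of $f$ lies on a cycle whose new edges belong to $F'$. They form a destructive set, which equals $F'$ by minimality. ∎

**Corollary 2.** Give the edges of $F$ nonnegative rational costs. In polynomial time one can find a destructive subset of minimum cost, or conclude that none exists.

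*Proof:* Some optimal subset is minimal. By Theorem 2, the following procedure finds an optimum.

1. Test all subsets with one or two edges, using (1) and Theorem 1.
2. Give each new arc of $\mathcal A$ the cost of its edge, and give the other arcs cost zero. For each new arc, find a cheapest cycle through it by a shortest-path computation.
3. Return the cheapest destructive set found. ∎

**Example 3.** Let $G$ be the path $0\to1\to2$ and let $F=\{(0,2),(2,2)\}$. Then
$$D_{G+F}=a_{10}(a_{21}a_{10}+a_{22}a_{20}).$$
The two edges together create a nonzero mode, and neither is destructive alone. So the number two in Theorem 2 is best possible.

Next let $G$ be the path $0\to1\to\dots\to n$ with $n\ge2$. Let $F$ consist of $(0,n)$ and self-loops at $1,\dots,n-1$. By (3), $D_{G+F}$ is a monomial in the path weights times
$$a_{10}a_{21}\cdots a_{n,n-1}\ \pm\ a_{n0}a_{11}\cdots a_{n-1,n-1}.$$
All $n$ entries of $F$ are needed. Thus no constant bound holds for the zero mode.

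## VI. Conclusion

We have determined the prime factors of the controllability determinant of a single-input structured system, and hence the irreducible components of its set of uncontrollable realizations. Their multiplicities are given by path-and-cycle covers and by periods. For complex perturbations of generic realizations, the factorization leads to the two-entry principle and to an efficient algorithm for cheapest destructive patterns. Multi-input systems, whose uncontrollable realizations need not form a hypersurface, are not covered here.

## Appendix: Proof of Proposition 3

### A. Realizations with a Prescribed Left Null Vector

For nonempty $S\subseteq X$, let
$$Y_S=\{(a,\lambda,[q]):\ \lambda\ne0,\ \operatorname{supp}q=S,\ q^{\mathsf T}H_\lambda=0\},$$
where $[q]$ denotes $q$ up to scaling. Let $\partial S$ be the set of in-neighbours of $S$ outside $S$.

If some $j\in S$ has no edge into $S$, column $j$ gives $\lambda q_j=0$, and $Y_S$ is empty. Otherwise, each column in $S\cup\partial S$ gives one equation, which can be solved for one weight of that column. Then $Y_S$ is the product of a torus and an affine space, and
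$$\dim Y_S=r-|\partial S|.\tag{5}$$
Reachability gives $\partial S\neq\emptyset$. So $\dim Y_S=r-1$ exactly when $S$ is a funnel.

For a funnel $S$ with root $v$, put $M_S=H_\lambda[S,S\cup\{v\}]$. A *circuit* is a minimal dependent set of its columns. For a column set $J$, let $N(J)$ consist of $J\cap S$ and the out-neighbours of $J$ in $S$. These are the rows in which the columns $J$ can be nonzero.

The first part of the next proof is the standard generic-vector argument for hypergraphic matroids [12], [13].

**Lemma 5.** At a generic point of $Y_S$, the circuits of $M_S$ are the sinks of $S$ and the sets $\{v\}\cup W_S(z)$ with $z$ a gate. For each circuit $J$, the matrix $H_\lambda[N(J),J]$ is square and DM-irreducible.

*Proof:* Call a nonempty set $J$ *deficient* if $|N(J)|\le|J|$. All columns are annihilated by $q^{\mathsf T}$, so deficient sets are dependent.

Fix $\lambda$ and $q$. Let $V_j$ be the space of vectors supported in $N(\{j\})$ and annihilated by $q^{\mathsf T}$. The columns vary independently, and column $j$ ranges over an affine space that spans $V_j$. Generically, then, column $j$ lies in the span of other columns only if all of $V_j$ does.

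A circuit $J$ therefore spans $\sum_{j\in J}V_j$. The sets $N(\{j\})$, $j\in J$, form a connected hypergraph, since otherwise the dependence would split. Hence this sum has dimension $|N(J)|-1$, and $|N(J)|=|J|$. So the circuits are exactly the minimal deficient sets, which also proves the last assertion.

A set avoiding $v$ is deficient exactly when it is closed under out-neighbours in $S$. The minimal such sets are the sinks.

Let $J$ be a minimal deficient set containing $v$. If $N(J)\subseteq J$, then $J\setminus\{v\}$ is nonempty and deficient, which is impossible. Thus $N(J)\setminus J=\{z\}$ for some $z$. It follows that $J$ contains the deficient set $\{v\}\cup W_S(z)$, and so equals it.

It remains to decide when $\{v\}\cup W_S(z)$ is minimal. If some vertex of $W_S(z)$ does not reach $z$ in $G[S]$, then $W_S(z)$ contains a sink. If another vertex $z'\in S$ dominates $z$, then $W_S(z')\subsetneq W_S(z)$. So minimality forces $z$ to be a gate. Conversely, let $z$ be a gate. Then $W_S(z)$ contains no sink. Also, $W_S(z')\subseteq W_S(z)$ implies that $z'$ dominates $z$, so $z'=z$. Hence the set is minimal. ∎

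The sinks are disjoint. So the generic nullity of $M_S$ is the number of sinks, plus one if there is a gate. By Lemma 2, it equals $2$ for critical funnels and exceeds $2$ for the others. The left nullity is one less.

For a critical funnel, the projection $Y_S\to\mathbb C^r$ is therefore generically finite, since $\lambda$ is an eigenvalue of $A$ and determines $[q]$. The closure of its image is an irreducible hypersurface
$$Z_S=\{P_S=0\}\subseteq\{D=0\}.$$
This defines $P_S$. Let $\delta_S$ be the number of points of $Y_S$ over a generic point of $Z_S$. These points are all generic in $Y_S$, because a proper closed subset of $Y_S$ has dimension at most $r-2$.

For every other set $S$, the image of $Y_S$ has dimension at most $r-2$. This follows either from (5) or from the positive dimension of the fibres.

Over a generic point of an irreducible hypersurface $\{P=0\}$, only the critical funnels with $P_S\sim P$ thus contribute pairs $(\lambda,[q])$. There are finitely many such pairs, so each nonzero mode has exactly one $[q]$. Hence
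$$\#\{\text{nonzero uncontrollable modes}\}=\sum_{S:\,P_S\sim P}\delta_S.\tag{6}$$

Every component of $\{(a,\lambda):\lambda\ne0,\ \operatorname{rank}H_\lambda<n\}$ has dimension at least $r-1$, because the locus where an $n\times(n+1)$ polynomial matrix loses rank has codimension at most two [14]. This set has finite fibres over $\mathbb C^r$. By the dimension bounds above, the points that come from critical funnels are dense in it. This proves part 3).

### B. The Variables of a Factor

Write $\langle q,\eta\rangle=\sum_{i\in S}q_i\eta_i$. The next lemma computes the normal to $Z_S$. For tangent planes to uncontrollability sets in general, see [15].

**Lemma 6.** Let $S$ be critical. At a generic point of $Y_S$, there is a nonzero $\xi\in\ker M_S$ with $\langle q,\xi\rangle=0$, unique up to scaling. The edges from $U=\operatorname{supp}\xi$ into $S$ are exactly those of $E_S$. For some $\kappa\ne0$,
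$$\frac{\partial P_S}{\partial a_{ij}}=\begin{cases}\kappa\, q_i\xi_j,&(j,i)\in E_S,\\0,&\text{otherwise.}\end{cases}\tag{7}$$

*Proof:* Let $J$ be a circuit with kernel vector $\eta^J$, and put $M=H_\lambda[N(J),J]$. We have $M\ne[-\lambda]$, since every vertex of $S$ has an edge into $S$. At our point $M$ has corank one. Jacobi's formula shows that $\partial_\lambda\det M$ is a nonzero multiple of $\langle q,\eta^J\rangle$.

Consider the irreducible hypersurface $\{\chi_M=0\}$. The points with $\lambda\ne0$, corank one and a left null vector of full support form a nonempty open subset. Each of them lifts to $Y_S$: extend the null vector by nonzero values and solve for the other columns. So a generic point of $Y_S$ gives a generic point of $\{\chi_M=0\}$. Consequently,
$$\langle q,\eta^J\rangle=0\iff\chi_M\text{ is free of }\lambda .$$

This never happens when $J$ is a sink. For $J=\{v\}\cup W_S(z)$, it happens exactly when $z$ is a delay gate. Indeed, for a delay gate with length $\ell$, expansion gives
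$$\det M=\pm\lambda^{|W_S(z)|-\ell+1}\sum_{\text{paths }\pi\text{ from }v\text{ to }z}\ \prod_{(j,i)\in\pi}a_{ij}.\tag{8}$$
Conversely, if $\chi_M$ is free of $\lambda$, Lemma 1 gives $\alpha_i=\beta_j$ on the edges of $T_S(z)$ and $\alpha_i=\beta_i+1$ on $W_S(z)$. Every walk from $v$ to $z$ in $T_S(z)$ then has length $\beta_v-\alpha_z+1$.

The functional $\langle q,\cdot\rangle$ is therefore nonzero on the two-dimensional kernel, which determines $\xi$. Its support is as follows.

- With two sinks, $\xi$ combines $\eta^K$ and $\eta^L$ with nonzero coefficients. So $U=K\cup L$.
- With a delay gate $z$, $\xi$ is the vector of the corresponding circuit. So $U=\{v\}\cup W_S(z)$.
- Otherwise, take any gate $z$. The kernel is spanned by the vectors of the circuits $K$ and $\{v\}\cup W_S(z)$. If $\xi$ vanished at a vertex of their union, it would be the only kernel vector vanishing there, up to scaling. Its support would then be a circuit, which we have just excluded. So $U=\{v\}\cup W_S(z)\cup K$.

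In each case the edges from $U$ into $S$ form $E_S$. Finally, differentiate $q^{\mathsf T}M_S=0$ along $Y_S$ and multiply by $\xi$. The terms in $dq$ and $d\lambda$ vanish, leaving
$$\sum_{(j,i)\in E_S}q_i\xi_j\,da_{ij}=0.$$
At a generic point, the tangent space of $Y_S$ maps onto that of $Z_S$. This proves (7). ∎

By (7), the variables of $P_S$ are the weights of $E_S$. For a delay funnel, the sum in (8) vanishes on $Z_S$ and is irreducible by Lemma 1, so it can be taken as $P_S$.

We now prove part 4). For a delay funnel, $E_S$ is acyclic and determines $v$ and $z$. For any other critical funnel, the cyclic sink components of the graph formed by $E_S$ are the sinks of $S$. With one sink, $v$ is the only vertex of that graph without an incoming edge. With two sinks, $v$ is their last common dominator in $G$, by Lemma 2. In both cases $E_S$ determines $S$.

Distinct square blocks have disjoint variables. Suppose $P_S\sim\det B$. Then $P_S$ is homogeneous in the weights of each column. Euler's identity and (7) give
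$$0=\xi_j\sum_{i\in S}q_ia_{ij}=\lambda q_j\xi_j\qquad(j\in S).$$
Thus $U=\{v\}$, so $S$ is a delay funnel with $|E_S|=1$. This proves part 4).

### C. Resultants and Exponents

We first show that $R_S\sim P_S^{\delta_S}$.

*One sink.* Put $A_S=A[S,S]$ and $h=H[S,\{v\}]$. On the irreducible hypersurface $\{\chi_K=0\}$ in the space of pairs $(A_S,\lambda)$, consider the following open condition: $\lambda$ is a simple nonzero eigenvalue of $A_S$, its left eigenvector has support $S$, and its right eigenvector is nonzero at $k$.

This condition holds at $\lambda=1$ when $A_S$ is column-stochastic with positive edge weights, because $K$ is the only closed class. Hence, for generic $A_S$, it holds at all $\nu(K)$ roots $\mu$ of $\chi_K$. Let $q_\mu$ be the left eigenvectors.

By Cramer's rule, the determinant in (2), evaluated at $\mu$, is $\pm(\operatorname{adj}(\mu I-A_S)h)_k$. This equals $\kappa_\mu q_\mu^{\mathsf T}h$, where $\kappa_\mu\neq0$ does not depend on $h$. So (2) equals
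$$\pm\prod_\mu\kappa_\mu\,q_\mu^{\mathsf T}h.\tag{9}$$
The points of $Y_S$ over $a$ correspond to the vanishing factors of (9).

Let $P$ be irreducible and contain a weight $t$ of $h$. At a generic point of $\{P=0\}$, the matrix $A_S$ is generic, and every factor of (9) has degree one in $t$. The multiplicity of $P$ in (2) is therefore the number of vanishing factors. This is $\delta_S$ if $P\sim P_S$ and zero otherwise. Since $P_S$ contains a weight of $h$, we get $R_S\sim P_S^{\delta_S}$.

*Two sinks.* Let $\Gamma=\{(a,\lambda):\lambda\ne0,\ \chi_K=\chi_L=0\}$. By homogeneity and Lemma 1, $\Gamma$ is a product of $\mathbb C^\ast$, two irreducible hypersurfaces and an affine space. It is thus irreducible of dimension $r-1$. The variety $Y_S$ maps into $\Gamma$ generically injectively, and hence birationally.

Let $P$ be a prime factor of $R_S$ containing a weight $t$, say of an edge inside $L$. At a generic point of $\{P=0\}$, the roots $\mu$ of $\chi_K$ are simple and nonzero. Each factor of $R_S=\pm\prod_\mu\chi_L(\mu)$ is affine in $t$. So the multiplicity of $P$ is the number of points of $\Gamma$ over that point. Again $R_S\sim P_S^{\delta_S}$.

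It remains to show that $\delta_S=d_S$.

*Delay funnels.* Lemma 2 gives $A_S^{\ell-1}h=P_S\,e_z$, where $e_z$ is the unit vector at $z$. Hence $\mu^{\ell-1}q_\mu^{\mathsf T}h=(q_\mu)_zP_S$. All factors of (9) vanish on $Z_S$, so $\delta_S=\nu(K)$.

*Other critical funnels.* Let $g$ be the period of $E_S$. Take two points $(\lambda,[q])$ and $(\omega\lambda,[q'])$ of $Y_S$ over a generic point of $Z_S$, and put $\rho_i=q_i'/q_i$. Both points give the same gradient in (7). So for each $j\in U$, $\rho$ takes a constant value $\tau_j$ on the out-neighbours of $j$ in $S$. For $j\in U\cap S$,
$$\omega\lambda q_j'=\sum_{i\in S}q'_ia_{ij}=\tau_j\lambda q_j,$$
so $\tau_j=\omega\rho_j$. If $v\in U$, put $\rho_v=\tau_v/\omega$. Then $\rho_i=\omega\rho_j$ on all of $E_S$, and $\omega^g=1$. Thus $\delta_S\le g$.

Conversely, let $\omega^g=1$, and choose nonzero numbers with $\rho_i=\omega\rho_j$ on $E_S$. Dividing row $i$ by $\rho_i$ and multiplying column $j$ by $\omega\rho_j$ turns $H_\lambda[N(U),U]$ into $H_{\omega\lambda}[N(U),U]$. By the proof of Lemma 6, the whole kernel of $M_S$ at $\lambda$ is supported in $U$. So $M_S$ has nullity at least two at $\omega\lambda$, which is therefore an uncontrollable mode. By (6) and part 4), $\delta_S\ge g$.

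Hence $\delta_S=d_S$ in all cases. This completes part 1), and (6) becomes part 2). ∎
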